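# A Kolmogorov–Takens theorem: shifted-affine LPV representations of invertible nonlinear systems with generic continuous sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental lemma for *linear parameter-varying* (LPV) systems with shifted-affine dependence applies to a nonlinear system once a suitable scheduling map is available. We ask when this map needs to read only one output sample. This is a strong structural restriction on smooth systems, but we prove that it holds generically for continuous sensors.

Consider invertible dynamics on a compact $n$-dimensional state set, with $n_u$ inputs and $n_y$ outputs, satisfying a general-position condition. Suppose that $Nn_y>2n+(N-1)n_u$. Then, for a residual set of continuous sensors, every continuous function of the state is a sum of $N$ continuous functions, each depending on one output sample and the input window. The smallest such $N$ is optimal in general, even for non-additive predictors.

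This yields an exact shifted-affine embedding and, without inputs, a global linearization by continuous output injection. For autonomous bi-Lipschitz dynamics with finitely many short periodic orbits, and with $n$ the ambient dimension, the result also holds among sensors that are Hölder of every exponent below one. In contrast, an analytic single-output system with a controllable, nondegenerate linearization has locally at most one independent memoryless additive law, and that law is analytic.

## I. Introduction

Willems' Fundamental Lemma [2] replaces the model of a *linear time-invariant* (LTI) system by a matrix of recorded trajectories. Verhoek, Markovsky, Haesaert and Tóth [1] developed such a representation for LPV systems with shifted-affine dependence (LPV-SA systems). One of their aims is to reach nonlinear systems, by generating the scheduling signal from inputs and outputs through a *scheduling map*.

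How far this reaches depends on what the scheduling map may read. As noted in [1], every continuously differentiable input-output recursion has an LPV-SA embedding. That construction uses the whole regressor, so the scheduling map is as complicated as the model. In the nonlinear example of [1], and in the Hammerstein–Wiener results of [3], the nonlinearities read one sample at a time. For a system without inputs, such an embedding amounts to an additive recursion [4],

$$y(k)=\beta_1(y(k-1))+\dots+\beta_N(y(k-N)).\tag{1}$$

Equation (1) is also the input-output form of linearization by output injection. In the smooth theory, this is subject to stringent integrability conditions [5], [6], even if the state dimension may grow [7]. Koopman linear embeddings likewise require special structure [8]. Nonlinear Luenberger observers [9] exist much more generally, but they recover the state through a multivariate nonlinear inversion.

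Two classical theorems suggest another possibility. By Takens [10] and Aeyels [11], $2n+1$ samples of a generic scalar output determine an $n$-dimensional state. There are extensions to fractal sets [12], to continuous sensors [13], [14], and to systems with more outputs than inputs [15], [16]. These results give no structure to the reconstruction map. By Kolmogorov [17] and Ostrand [18], every continuous function on an $n$-dimensional compact metric space is a sum of univariate functions of $2n+1$ suitable inner functions; see also [19]. There, the inner functions can be chosen freely.

We show that successive samples of *one* generic sensor can serve as Kolmogorov's inner functions, at the same lag that delay embedding already requires. To our knowledge, this is new even without inputs. Our contributions are:

- **C1:** For invertible dynamics in general position on a compact set, we prove a superposition theorem for the delayed outputs of a generic continuous sensor. With inputs, the summands also depend on the input window. The lag bound is optimal.
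- **C2:** For autonomous bi-Lipschitz dynamics with finitely many short periodic orbits, we prove the theorem among sensors that are Hölder of every exponent below one.
- **C3:** For these sensors, we derive an exact LPV-SA embedding, a data-driven simulation result and, without inputs, a global output-injection form.
- **C4:** For analytic single-output systems with a controllable, nondegenerate linearization, we prove a local dichotomy. Either there is an essentially unique memoryless additive law, or every continuous memoryless scheduling map gives a vacuous representation.

Contributions C1–C3 are existence results. A prescribed smooth sensor generally has to be perturbed, by an arbitrarily small amount. We claim no smoothness of the summands and no gain in sample complexity.

The proofs use the Baire-category approach to Kolmogorov's theorem [20] and polynomial perturbations as in [12]. Placing cell boundaries in general position along orbits goes back to [21], [22]. Ostrand-type covers were used for equivariant embeddings in [14]. The main additional step is a count for two trajectories that share an input and may revisit states in any pattern.

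Section II states the problem, and Section III gives the counting result. Section IV presents C1 and C2, Section V presents C3, and Section VI presents C4. Examples and conclusions follow in Sections VII and VIII. The longer proofs are in the appendices.

*Notation:* Vectors carry the maximum norm and functions the supremum norm, both written $\|\cdot\|$. We write $u_{[a,b]}=(u(a),\dots,u(b))$ and $w=\mathrm{col}(u,y)$. Hausdorff dimension is denoted by $\dim_H$, and a negative upper bound on it means that the set is empty. A set is *residual* if it contains a countable intersection of open dense sets.

## II. Problem formulation

### A. Systems and scheduling maps

Consider

$$x(k+1)=F(x(k),u(k)),\qquad y(k)=h(x(k)).\tag{2}$$

Throughout Sections II–V, the sets $X\subset\mathbb R^{n_x}$ and $U\subset\mathbb R^{n_u}$ are compact and nonempty, and $F:X\times U\to X$ is continuous. We assume that $F$ is *invertible*, meaning that $F(\cdot,u)$ is injective for each $u$. Sampled flows have this property. The *sensor* $h$ belongs to $C(X,\mathbb R^{n_y})$. Autonomous systems are included by taking $n_u=0$ and $U$ a point.

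An LPV-SA input-output representation [1] has the form

$$y(k)+\sum_{i=1}^N a_i(p(k-i))\,y(k-i)=\sum_{i=0}^N b_i(p(k-i))\,u(k-i),\tag{3}$$

with affine matrix functions $a_i,b_i$. A *one-sample scheduling map* is a continuous map $\psi$ used as

$$p(k)=\psi\big(y(k),u_{[k-N+1,k+N-1]}\big).\tag{4}$$

In a simulation problem the inputs are given, so the only unknown that $\psi$ reads is $y(k)$. For autonomous systems, (4) is simply $p(k)=\psi(y(k))$.

Put $\mathcal Z=X\times U^N$. We identify $(x(0),\mathbf u)\in\mathcal Z$, where $\mathbf u=u_{[0,N-1]}$, with the trajectory that it generates.

**Definition 1.** The sensor $h$ has the *superposition property at lag $N$* if, for every $f\in C(\mathcal Z)$, there are bounded continuous functions $\varphi_i:\mathbb R^{n_y}\times U^N\to\mathbb R$ such that

$$f(x(0),\mathbf u)=\sum_{i=0}^{N-1}\varphi_i(y(i),\mathbf u)\quad\text{on }\mathcal Z.\tag{5}$$

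Taking the components of $x(0)$ for $f$ shows that this property implies observability in $N$ steps for every input. Taking the components of $y(N)$ will give (3)–(4).

### B. Problem statement

**Problem 1.** Determine the lags and numbers of outputs for which generic sensors have the superposition property, and how regular such sensors can be.

**Problem 2.** Determine what remains possible when the system is analytic and the scheduling map has no memory of either input or output.

## III. Properties of trajectories in general position

Delay embedding theorems restrict the set of periodic points. With inputs, trajectories can meet themselves and each other in more complicated ways. We require that each such coincidence occurs in at most its expected dimension.

A *pattern* consists of integers $V,I\ge0$ and a partial map
$$\sigma:\{1,\dots,V\}\times\{1,\dots,I\}\rightharpoonup\{1,\dots,V\}.$$
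Let $E$ be the number of pairs on which $\sigma$ is defined. A *realization* consists of distinct states $x_1,\dots,x_V\in X$ and distinct inputs $u_1,\dots,u_I\in U$ such that $F(x_v,u_\iota)=x_{\sigma(v,\iota)}$ for these $E$ pairs.

**Definition 2.** Let $n\ge0$ be real. The map $F$ is *$(n,N)$-regular* if, for every pattern with $V,I,E\le2N$, the set of realizations has Hausdorff dimension at most $n(V-E)+n_uI$.

**Lemma 1 (Regular dynamics).**

1. *Let $n_u=0$. If $F$ is bi-Lipschitz and has at most countably many periodic points of period at most $2N$, then it is $(n,N)$-regular, with $n$ the upper box dimension of $X$.*
2. *Let $F_0:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^{n_x}$ be locally Lipschitz. Then $F_0+P$ is $(n_x,N)$-regular for almost every polynomial map $P$ of degree at most $2N$.*

*Proof.* See Appendix A. ∎

If $F_0$ maps $X\times U$ into the interior of $X$ and is bi-Lipschitz on $X$, uniformly in $u$, then small perturbations $P$ also preserve our standing assumptions.

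A continuous map $\Theta:X\to\mathbb R^{n_x}$ defines a curved grid with walls $\{\Theta_j\in\mathbb Z\}$. For $\eta\ge0$, let

$$c_\eta(x)=\#\{j:\ \mathrm{dist}(\Theta_j(x),\mathbb Z)\le\eta\}.$$

Thus $c_0(x)$ counts the walls through $x$. The next lemma bounds how often two trajectories can hit the walls, however fine the grid is.

**Lemma 2 (Wall count).** *Let $F$ be $(n,N)$-regular and let $\delta>0$. There is a continuous $\Theta$, with $\|\Theta(x)-x/\delta\|\le1$ on $X$, such that any two trajectories with the same input and different initial states satisfy*

$$\sum_{i=0}^{N-1}\big(c_0(x(i))+c_0(x'(i))\big)\le2n+(N-1)n_u.\tag{6}$$

*Proof.* See Appendix A. ∎

Repeated visits to a state are counted with multiplicity in (6), while the shared input is counted only once. Both features are needed for the optimal lag.

## IV. Superposition of delayed outputs

### A. The main theorem

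**Theorem 1 (Kolmogorov–Takens theorem).** *Let $X,U$ be compact, and let $F:X\times U\to X$ be continuous, invertible and $(n,N)$-regular. Suppose that*

$$Nn_y>2n+(N-1)n_u.\tag{7}$$

*Then every sensor in a residual subset of $C(X,\mathbb R^{n_y})$ has the superposition property at lag $N$. For these sensors, (5) holds with $\|\varphi_i\|\le8n_y\|f\|$.*

*Proof.* See Appendix B. ∎

For an autonomous system with scalar output and integer $n$, condition (7) reads $N\ge2n+1$. With inputs, it holds for large $N$ whenever $n_y>n_u$, whatever the state dimension.

Residual sets in $C(X,\mathbb R^{n_y})$ are dense. Hence any given sensor acquires the property after a perturbation of size at most $\varepsilon$. The dynamics are unchanged, so the output changes by at most $\varepsilon$ for all times and all inputs.

### B. Optimality of the lag

Below the threshold (7), even a predictor with no structure can fail to exist.

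**Proposition 1.** *Let $X=[-1,1]^{n_x}$ and $U=[-1,1]^{n_u}$. Suppose that $jn_y\le2n_x+(j-1)n_u$ for $j=1,\dots,N$. Then there are a smooth, invertible, $(n_x,N)$-regular $F$ and a nonempty open set of sensors in $C(X,\mathbb R^{n_y})$ for which $y(N)$ is not a function of $w_{[0,N-1]}$.*

*Proof.* See Appendix D. ∎

Thus, for $n=n_x$, the smallest $N$ satisfying (7) is optimal. If $n_y\le\min(n_u,2n_x)$, no lag works for all regular dynamics.

### C. Regularity of the sensor

Let $C^{1-}$ be the space of sensors that are Hölder of every exponent $\alpha<1$. With the family of all these Hölder norms, it is a Fréchet space.

**Theorem 2.** *Let $n_u=0$. Let $F:X\to X$ be bi-Lipschitz, with finitely many periodic points of period less than $N$. If $Nn_y>2n_x$, then every sensor in a residual subset of $C^{1-}$ has the superposition property at lag $N$.*

*Proof.* See Appendix C. ∎

This does not extend to $C^1$ sensors. Vitushkin and Henkin [23] proved that, for finitely many $C^1$ functions $q_i$ on a planar disk, the sums $\sum_i\varphi_i\circ q_i$ with continuous $\varphi_i$ are nowhere dense among the continuous functions. Suppose that $n_y=1$, that $F$ is $C^1$, and that $X$ contains a smooth two-dimensional disk. Restricting (5) to that disk shows that no $C^1$ sensor has the superposition property at any lag.

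## V. LPV-SA embeddings and data-driven simulation

In this section, $h$ has the superposition property at lag $N$. Adding a constant to $h$ preserves the property. We choose the origin of the output so that its first component satisfies $h_1\ge1$.

### A. The embedding and the observer form

Applying (5) to the components of $y(N)$ gives continuous functions $\beta_i$ such that all trajectories satisfy

$$y(k)=\sum_{i=1}^N\beta_i\big(y(k-i),u_{[k-N,k-1]}\big).\tag{8}$$

**Corollary 1.**

1. *The trajectories of (2) satisfy an LPV-SA representation (3), with a one-sample scheduling map of dimension $n_p=Nn_y$.*
2. *If $n_u=0$, there are a continuous injection $\tau:X\to\mathbb R^{Nn_y}$, an observable pair $(C,A)$ and a continuous $\beta$ such that $z=\tau(x)$ satisfies*
$$z(k+1)=Az(k)+\beta(y(k)),\qquad y(k)=Cz(k).\tag{9}$$

*Proof.* Let $p=\mathrm{col}(p^{(1)},\dots,p^{(N)})$, where
$$p^{(i)}(k)=\frac{\beta_i\big(y(k),u_{[k+i-N,k+i-1]}\big)}{\max\{1,y_1(k)\}}.$$
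Then (8) becomes
$$y(k)=\sum_{i=1}^Np^{(i)}(k-i)\,y_1(k-i),\tag{10}$$
which has the form (3).

For item 2, put $\tau_1=h$ and $\tau_{j+1}=\tau_j\circ F-\beta_j\circ h$. By (8), $\tau_{N+1}=0$. Hence $\tau=\mathrm{col}(\tau_1,\dots,\tau_N)$ satisfies (9), with $A$ the block shift, $C$ the projection on the first block and $\beta=\mathrm{col}(\beta_1,\dots,\beta_N)$. By (9), $\tau(x(0))$ determines $y_{[0,N-1]}$. By (5), this window determines $x(0)$, so $\tau$ is injective. ∎

System (9) has a global observer with linear error dynamics and freely assignable poles. Moreover, applying (5) to $x(N)$ expresses the original state as a sum of functions of single past outputs. No multivariate inversion is needed.

### B. Data-driven simulation

Following [1], define the lifted signal $w'(k)=\mathrm{col}(1,p(k))\otimes w(k)$. A *window* is a trajectory on $[1,L]$, together with the additional input values needed to evaluate (4). Let the columns of $\mathcal H$ be finitely many recorded lifted windows. For a single record, $\mathcal H$ is a Hankel matrix. Up to row operations, the data-driven representation of [1] is

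$$\mathcal Hg=\mathrm{vec}(w'_{[1,L]}).\tag{11}$$

**Corollary 2.**

1. *Use the scheduling map of Corollary 1. Let $L>N$, and suppose that the columns of $\mathcal H$ span all lifted windows. Fix a window and a candidate output that agrees with its output on $[1,N]$. The candidate is the true output on $[1,L]$ if and only if (11), formed from the candidate and the given input, is solvable.*
2. *Instead, let $\psi$ list all monomials of degree at most $m$ in its arguments, and let $L=N+1$. There are numbers $\varepsilon_m\to0$, independent of the data, with the following property. If $\mathcal Hg$ matches the first $N$ lifted samples of a window, then the output $\hat y(N+1)$ read from $\mathcal Hg$ satisfies*
$$\|\hat y(N+1)-y(N+1)\|\le\varepsilon_m(1+\|g\|_1).$$

*Proof.* In item 1, the true window satisfies (11) by the spanning assumption. Conversely, (10) is a linear relation in $w'$ that holds for every column of $\mathcal H$. It therefore holds for any solution of (11), and it determines $y(N+1),\dots,y(L)$ recursively.

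For item 2, approximate each $\beta_i/y_1$ uniformly on $h(X)\times U^N$ by polynomials. This gives matrices $M_m$ and numbers $\varepsilon_m\to0$ such that
$$\|y(N+1)-M_m\mathrm{vec}(w'_{[1,N]})\|\le\varepsilon_m$$
on all windows. Apply this bound to the given window and to each column of $\mathcal H$, and subtract. ∎

Item 1 needs at most $(1+n_p)(n_u+n_y)L$ suitably chosen windows, but its scheduling map depends on the system. The scheduling maps in item 2 do not.

## VI. Memoryless scheduling for analytic systems

The input window in (8) cannot simply be dropped. If $y(k)$ is a sum of functions of single past samples $w(k-i)$, then the effect of changing $u(k-1)$ can depend on the state only through $y(k-1)$. For analytic systems, this observation leads to a rigidity theorem.

Consider a scalar equation

$$\mathcal E(w(k),\dots,w(k+\ell))=0,\qquad w(k)\in\mathbb R^{n_w},\tag{12}$$

where $\ell\ge1$, the function $\mathcal E$ is analytic near $0$, and $\mathcal E(0)=0$. This includes analytic single-output recursions. Write its linearization as $\sum_{i=0}^\ell R_iw(k+i)=0$, and put $R(\lambda)=\sum_iR_i\lambda^i$. We assume:

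- **(A1)** $R_\ell\ne0$, and $R(\lambda)\ne0$ for all $\lambda\in\mathbb C$.
- **(A2)** For $i\ne j$, the pair $(w(i),w(j))$ takes every value in $\mathbb R^{2n_w}$ on the solutions of the linearization.

Condition (A1) says that the linearization is controllable and has the full lag $\ell$. Condition (A2) excludes linear relations between just two samples, such as a pure delay.

An *additive law* is a finitely supported sequence of continuous germs $\varphi_i:(\mathbb R^{n_w},0)\to(\mathbb R,0)$ such that $\sum_i\varphi_i(w(i))=0$ for all sufficiently small solutions of (12) on an interval containing the support. Its length is arbitrary, and it need not be solvable for the newest output.

**Theorem 3 (Analytic rigidity).** *Under (A1) and (A2), either every additive law is zero, or there is an analytic law $\varphi^*$ such that every law is a finite linear combination of shifts of $\varphi^*$. In the second case, $\varphi^*$ can be scaled so that its last nonzero term has derivative $R_\ell$ at the origin.*

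*Proof.* See Appendix E. ∎

To interpret this, take any continuous memoryless scheduling map $p=\psi(w)$ and any horizon. Suppose that (11) is solvable for all small solutions of (12). Then every left annihilator of $\mathcal H$ defines an additive law. In the first case of Theorem 3, all these laws vanish. Hence (11) is solvable for *every* sufficiently small signal, and the representation is vacuous. In the second case, all its local constraints come from one analytic law, so rough scheduling maps give no additional freedom.

## VII. Examples

**Example 1.** Consider the Hénon map $F(x)=(1-1.4x_1^2+x_2,\ 0.3x_1)$ on a compact forward-invariant set. It is bi-Lipschitz. For each period, its periodic-orbit equations have no solutions at projective infinity, so they have finitely many solutions.

The special sensor $h(x)=x_1$ satisfies (1) with $N=2$. By Theorem 2, *every* smooth scalar sensor has an arbitrarily small $C^{1-}$ perturbation that satisfies (1) exactly with $N=5$. With this perturbed sensor, the system embeds globally in the form (9) of dimension five. ◀

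**Example 2.** Consider
$$y(k)=u(k-1)+u(k-2)+u(k-1)y(k-2).$$
Here $R(\lambda)=[\,-1-\lambda\ \ \ \lambda^2\,]$, so (A1) holds.

A failure of (A2) would give $\Lambda(\lambda)R(\lambda)=a\lambda^j-b$, with a nonzero polynomial $\Lambda$ and constant rows $a,b$. The second component forces $j\ge2$ and $\Lambda$ to be a constant multiple of $\lambda^{j-2}$. The first component then contains $\lambda^{j-1}$, which is impossible.

Suppose that a nonzero law ends at time $k$. By Appendix E, its last term is $\gamma(y(k))$, and (14) says that $\gamma'(y(k))(1+y(k-2))$ depends only on $w(k-1)$. But $y(k)$, $y(k-2)$ and $w(k-1)$ vary independently. Hence $\gamma'=0$, a contradiction. Every continuous memoryless scheduling map therefore gives a locally vacuous representation of this system. ◀

## VIII. Conclusions

For invertible dynamics in general position on a compact set, generic continuous sensors admit additive delay representations at the optimal embedding lag. These systems therefore have exact LPV-SA embeddings whose scheduling map reads one output sample and an input window. Without inputs, they are globally linearizable by continuous output injection. For the analytic single-output systems of Section VI, memoryless additive laws are instead either absent or essentially unique.

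It remains open how regular the sensor can be when inputs are present, and what moduli of continuity the summands can have. The latter would give rates in Corollary 2.

## Appendix A. Proofs of Lemmas 1 and 2

Both proofs use a standard slicing argument.

**Lemma 3.** *Let $Z\subset\mathbb R^a$ satisfy $\dim_HZ\le D$. Let $M(z):\mathbb R^b\to\mathbb R^c$ be surjective linear maps and let $m(z)\in\mathbb R^c$, both locally Lipschitz in $z$. For almost every $P\in\mathbb R^b$,*
$$\dim_H\{z\in Z:M(z)P=m(z)\}\le D-c.$$

*Proof.* Locally in $z$, the equations can be solved for $c$ coordinates of $P$. The set of all solutions $(z,P)$ is thus a countable union of Lipschitz images of subsets of $Z\times\mathbb R^{b-c}$. Its dimension is at most $D+b-c$. If $D<c$, its projection to $\mathbb R^b$ is null. Otherwise, apply the following consequence of [24, Thm. 7.7] to this projection: for a Lipschitz map to $\mathbb R^b$ from a set of dimension at most $s\ge b$, almost every fiber has dimension at most $s-b$. ∎

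We also use that polynomials of degree at most $2N$ interpolate arbitrary values at up to $2N$ distinct points.

*Proof of Lemma 1.* In item 1, injectivity of $F$ makes every realizable pattern a disjoint union of cycles and $V-E$ paths, where isolated states count as paths. There are at most countably many choices for the cycles. The paths depend on their initial states in a Lipschitz way, and $\dim_HX^{V-E}\le n(V-E)$.

In item 2, the assignments of distinct states and distinct inputs form a set of dimension at most $n_xV+n_uI$. A realization satisfies the $n_xE$ scalar equations
$$P(x_v,u_\iota)=x_{\sigma(v,\iota)}-F_0(x_v,u_\iota).$$
The points $(x_v,u_\iota)$ are distinct, so the left-hand sides define a surjective linear map of $P$. Apply Lemma 3 to each of the finitely many patterns. ∎

*Proof of Lemma 2.* Put $\Theta(x)=x/\delta+P(x)$, with $P$ polynomial of degree at most $2N$. Fix a pattern, and choose more than $n(V-E)+n_uI$ index pairs $(v,j)$. Prescribe an integer value of $\Theta_j(x_v)$ for each chosen pair. By regularity, interpolation and Lemma 3, for almost every $P$ no realization takes all these values.

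There are countably many such choices. We may therefore fix $P$, with $\|P\|\le1$ on $X$, such that every realization of every pattern with $V,I,E\le2N$ satisfies

$$\sum_{v=1}^Vc_0(x_v)\le n(V-E)+n_uI.\tag{13}$$

Now take two trajectories as in the statement. By invertibility, $x(i)\ne x'(i)$ for all $i$. List, with multiplicity:

- the $2N$ states $x(i),x'(i)$, for $0\le i\le N-1$;
- the $N-1$ inputs $u(i)$, for $0\le i\le N-2$;
- the $2N-2$ transitions $(x(i),u(i))$ and $(x'(i),u(i))$, for $0\le i\le N-2$.

For $t\ge1$, let layer $t$ consist of the distinct states, inputs and transitions that occur at least $t$ times in their lists. Denote their numbers by $V_t$, $I_t$ and $E_t$.

Since $x(i)\ne x'(i)$, a transition in layer $t$ occurs at $t$ different times. Its source state, its input and its target state therefore all belong to layer $t$. So each layer is a realization of a pattern, and (13) applies to it. Summing over $t$, and using
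$$\sum_tV_t=2N,\qquad\sum_tE_t=2N-2,\qquad\sum_tI_t=N-1,$$
gives (6). ∎

## Appendix B. Proof of Theorem 1

Write $q=n_y$.

### A. Reduction to one approximation step

For $f\in C(\mathcal Z)$ with $\|f\|\le1$, let $\mathcal O_f$ be the set of sensors for which there are continuous $\varphi_i$ satisfying

$$\|\varphi_i\|\le\frac1{4N},\qquad\Big\|f-\sum_{i=0}^{N-1}\varphi_i(y(i),\mathbf u)\Big\|<1-\frac1{16Nq}.$$

This set is open, because for fixed $\varphi_i$ the sum depends continuously on $h$. It suffices to prove that every $\mathcal O_f$ is dense.

Indeed, let $(f_j)$ be dense in the unit ball of $C(\mathcal Z)$, and let $h\in\bigcap_j\mathcal O_{f_j}$. By scaling and approximation, every $f$ is within $(1-\frac1{32Nq})\|f\|$ of a sum whose terms are bounded by $\|f\|/(4N)$. Apply this repeatedly to the remainder. The resulting series converge uniformly and give (5), with
$$\|\varphi_i\|\le\frac{32Nq}{4N}\|f\|=8q\|f\|.$$

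### B. A separation criterion

Fix $f$ with $\|f\|\le1$, and put $K^\pm=\{z\in\mathcal Z:\pm f(z)\ge\frac12\}$. Let $\mathcal K$ be the compact set of pairs in $K^+\times K^-$ that have the same input. The two initial states of such a pair differ. By invertibility and compactness, there is $\rho>0$ such that
$$\|x(i)-x'(i)\|\ge\rho\qquad\text{on }\mathcal K,\quad0\le i<N.$$

**Lemma 4.** *Suppose that there is a lower semicontinuous $d:X\to\{0,\dots,n_x\}$ such that all pairs in $\mathcal K$ satisfy:*

- *(a) $\sum_{i<N}\big(d(x(i))+d(x'(i))\big)\le Nq-1$;*
- *(b) for $i<N$, if $h(x(i))=h(x'(i))$, then $d(x(i))+d(x'(i))\ge q$.*

*Then $h\in\mathcal O_f$.*

*Proof.* Fix $\mathbf u$, and let $K^\pm_{\mathbf u}$ be the parts of $K^\pm$ with this input. We first find continuous $\gamma_i:\mathbb R^q\to[-q,q]$ such that
$$\pm\sum_i\gamma_i(y(i))\ge\tfrac12\quad\text{on }K^\pm_{\mathbf u}.$$
If one of the two sets is empty, constants suffice. Otherwise, let $D^\pm$ be the maximum of $\sum_id(x(i))$ on $K^\pm_{\mathbf u}$. By (a), $D^++D^-\le Nq-1$.

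For $t=1,\dots,q$, consider the sets
$$A_{it}=\{y(i):z\in K^+_{\mathbf u},\ d(x(i))\le q-t\},$$
$$B_{it}=\{y(i):z\in K^-_{\mathbf u},\ d(x(i))\le t-1\}.$$
They are compact by lower semicontinuity, and $A_{it}\cap B_{it}=\emptyset$ by (b). Choose a continuous $\chi_{it}:\mathbb R^q\to[0,1]$ that equals one on $A_{it}$ and zero on $B_{it}$. Then $\chi_i=\sum_t\chi_{it}$ satisfies
$$\chi_i(y(i))\ge q-d(x(i))\ \text{ on }K^+_{\mathbf u},\qquad\chi_i(y(i))\le d(x(i))\ \text{ on }K^-_{\mathbf u}.$$
Hence $\sum_i\chi_i(y(i))$ is at least $Nq-D^+\ge D^-+1$ on $K^+_{\mathbf u}$, and at most $D^-$ on $K^-_{\mathbf u}$. The functions $\gamma_i=\chi_i-(D^-+\frac12)/N$ are as required.

By compactness of $K^\pm$, the same functions satisfy $\pm\sum_i\gamma_i(y(i))>\frac14$ on $K^\pm_{\mathbf u'}$ for all $\mathbf u'$ near $\mathbf u$. Combine them using a finite partition of unity on $U^N$. This gives continuous $\Gamma_i(y,\mathbf u)$, bounded by $q$, such that $G=\sum_i\Gamma_i(y(i),\mathbf u)$ satisfies $\pm G>\frac14$ on $K^\pm$.

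Take $\varphi_i=\Gamma_i/(4Nq)$. Since $|G|\le Nq$, we have
$$\tfrac14\le\pm\Big(f-\frac G{4Nq}\Big)<1-\frac1{16Nq}\quad\text{on }K^\pm.$$
Elsewhere, $|f-G/(4Nq)|\le\frac34$. As $\mathcal Z$ is compact, $h\in\mathcal O_f$. ∎

### C. Quantized sensors

Use the standard triangulation of the unit cubical grid in $\mathbb R^{n_x}$, with vertex set $\mathbb Z^{n_x}$. The *carrier* of a point is the smallest simplex that contains it. If the point has $j$ non-integer coordinates, its carrier has at most $j+1$ vertices.

For $0<\eta<\frac12$, let $s_\eta:\mathbb R\to\mathbb R$ be the following staircase. For each $j\in\mathbb Z$, it rises linearly from $j-1$ to $j$ on $[j,j+\eta]$ and equals $j$ on $[j+\eta,j+1]$. Then $|s_\eta(t)-t|\le1$. We apply $s_\eta$ to vectors coordinatewise.

Let $\Theta$ be continuous with $\|\Theta(x)-x/\delta\|\le1$. Choose values $H(\nu)\in\mathbb R^q$ for $\nu\in\mathbb Z^{n_x}$ in *general position*, meaning that any $q+1$ or fewer distinct values are affinely independent. Extend $H$ affinely over each simplex, and put
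$$\tilde h=H\circ s_\eta\circ\Theta.$$
Let $S(x)$ be the set of values of $H$ at the vertices of the carrier of $s_\eta(\Theta(x))$, and let $d(x)=|S(x)|-1$. Then:

- **(Q1)** $\tilde h(x)$ lies in the convex hull of $S(x)$, and the vertices $\nu$ involved satisfy $\|\delta\nu-x\|\le3\delta$.
- **(Q2)** $d\le c_\eta$, and $d$ is lower semicontinuous. The latter holds because the carriers of nearby points contain the given carrier.
- **(Q3)** If $S(x)\cap S(x')=\emptyset$ and $\tilde h(x)=\tilde h(x')$, then $d(x)+d(x')\ge q$. Otherwise, $S(x)\cup S(x')$ would have at most $q+1$ points, and the two convex hulls would be disjoint.

### D. Density

Let $h$ be any sensor, extended continuously to $\mathbb R^{n_x}$, and let $\varepsilon>0$. Choose $\delta<\rho/6$ such that $\|h(x)-h(\xi)\|<\varepsilon/2$ whenever $x\in X$ and $\|x-\xi\|\le3\delta$. Take $\Theta$ from Lemma 2.

For sufficiently small $\eta>0$, every pair in $\mathcal K$ satisfies
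$$\sum_{i<N}\big(c_\eta(x(i))+c_\eta(x'(i))\big)\le Nq-1.$$
To see this, suppose that there are violating pairs with $\eta\to0$. Pass to a convergent subsequence along which the same $Nq$ coordinates lie within $\eta$ of $\mathbb Z$. The limit belongs to $\mathcal K$ and has at least $Nq$ exact wall hits. This contradicts (6) and (7).

Choose pairwise distinct values $H(\nu)$ in general position, with $\|H(\nu)-h(\delta\nu)\|<\varepsilon/2$. By (Q1), $\|\tilde h-h\|<\varepsilon$. Condition (a) of Lemma 4 follows from (Q2). Since $6\delta<\rho$, the sets $S(x(i))$ and $S(x'(i))$ are disjoint for pairs in $\mathcal K$. Condition (b) then follows from (Q3). Thus $\tilde h\in\mathcal O_f$, and $\mathcal O_f$ is dense. ∎

## Appendix C. Proof of Theorem 2

Keep $q$, $f$, $\mathcal K$ and $\rho$ from Appendix B. The set $\mathcal O_f\cap C^{1-}$ is open in $C^{1-}$, so it suffices to prove that it is dense. The key step is to choose $\eta$ independently of $\delta$. We use the fact that uniform convergence with bounded Lipschitz constants implies convergence in $C^{1-}$.

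*Step 1: periodic points.* Let $\Pi$ be the finite set of periodic points of period less than $N$. Lipschitz sensors are dense in $C^{1-}$: given $\alpha$, extend a sensor to $\mathbb R^{n_x}$ with a Hölder exponent larger than $\alpha$, and mollify. Next, compose with uniformly Lipschitz maps that tend to the identity and collapse small balls around the points of $\Pi$.

It therefore suffices to approximate a Lipschitz $h:\mathbb R^{n_x}\to\mathbb R^q$ that is constant on disjoint balls of radius $r<\rho/4$ centered at the points of $\Pi$.

Let $X'$ be the compact set of initial states for which some $x(i)$, $i<N$, lies outside all the concentric open balls of radius $r/2$. Then $X'\cap\Pi=\emptyset$. By injectivity and compactness, the states $x(0),\dots,x(N-1)$ are uniformly separated from each other for $x(0)\in X'$.

*Step 2: a random grid.* Below, $C$ denotes constants independent of $\delta$ and $\eta$. Let $\xi(\nu)$, $\nu\in\mathbb Z^{n_x}$, be independent and uniform on $[0,1]^{n_x}$. Extend $\xi$ affinely over each simplex, and put
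$$\Theta(x)=x/\delta+\xi(x/\delta).$$
This map has Lipschitz constant at most $C/\delta$.

For small $\delta$ and fixed $x(0)\in X'$, the $Nn_x$ variables $\Theta_j(x(i))$ are independent, because they involve disjoint sets of random coordinates. Each of them lies within $2\eta$ of $\mathbb Z$ with probability at most $C\eta$, because one barycentric weight is at least $1/(n_x+1)$.

For a cube $Q$ of the grid $\delta\mathbb Z^{n_x}$, let $\mathcal B_Q$ be the event that
$$\sum_{i<N}c_\eta(x(i))>n_x\quad\text{for some }x(0)\in Q\cap X'.$$
Choose a deterministic $(\eta\delta/C)$-net of $Q\cap X'$, with $O(\eta^{-n_x})$ points. If $\mathcal B_Q$ occurs, then at some net point $n_x+1$ of the variables lie within $2\eta$ of $\mathbb Z$. Hence
$$\Pr(\mathcal B_Q)\le C\eta^{-n_x}\eta^{n_x+1}=C\eta.$$

The iterates $F^i$, $i<N$, are bi-Lipschitz. So each event involves at most $C$ of the vectors $\xi(\nu)$, and each vector is involved in at most $C$ events.

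The Lovász local lemma [25, Ch. 5] states that finitely many events can all be avoided if each has probability at most $\theta$, each is independent of the family of all but $\Delta$ others, and $e\theta(\Delta+1)\le1$. It gives a fixed $\eta>0$ such that, for every small $\delta$, some $\Theta$ avoids all the events $\mathcal B_Q$.

*Step 3: the sensor.* Use this $\Theta$ in Appendix B-C, with $\|H(\nu)-h(\delta\nu)\|\le\delta$. For each ball of radius $r$, give a common value to all vertices $\nu$ with $\delta\nu$ in that ball. Apart from these identifications, take the values distinct and in general position. Assume $6\delta<r$.

If $x(0)\notin X'$, then $d(x(i))=0$ for all $i<N$, by (Q1). If $x(0)\in X'$, then $\sum_id(x(i))\le n_x$, by (Q2). Since $2n_x<Nq$, condition (a) of Lemma 4 holds. Since $2r+6\delta<\rho$, the sets $S(x(i))$ and $S(x'(i))$ are disjoint on $\mathcal K$, so (b) holds too. Thus $\tilde h\in\mathcal O_f$.

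Finally, $H$, $s_\eta$ and $\Theta$ have Lipschitz constants at most $C\delta$, $1/\eta$ and $C/\delta$, respectively. The Lipschitz constant of $\tilde h$ therefore stays bounded as $\delta\to0$, while $\|\tilde h-h\|\le C\delta$. Hence $\tilde h\to h$ in $C^{1-}$. ∎

## Appendix D. Proof of Proposition 1

Take $F_0(x,u)=x/2+B(x)u$, with $B$ smooth and small in $C^1$. This map is uniformly bi-Lipschitz in $x$ and sends $X\times U$ into the interior of $X$. With zero input, the trajectories $x(i)=2^{-i-1}e_1$ and $x'(i)=-x(i)$, for $0\le i\le N$, visit pairwise distinct points. We can therefore prescribe the values of $h$ and $Dh$ at these points freely, and those of $B$ up to a common small factor.

Require $h(x(i))=h(x'(i))$ for $i<N$, and $h(x(N))\ne h(x'(N))$. Consider the map
$$\Psi(x(0),x'(0),\mathbf u)=\big(y(i)-y'(i)\big)_{i<N}.$$
It vanishes at the chosen pair. Its derivative there is described by
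$$\zeta(i+1)=\tfrac12\zeta(i)+\mathbf B_iv(i),\qquad\Delta y(i)=\mathbf C_i\zeta(i),$$
where $\zeta(i)\in\mathbb R^{2n_x}$ is the variation of the two states and $v$ is the variation of the input. The matrices
$$\mathbf B_i=\mathrm{col}\big(B(x(i)),B(x'(i))\big),\qquad\mathbf C_i=\big[\,Dh(x(i))\ \ -Dh(x'(i))\,\big]$$
are at our disposal.

Call all coordinates of $\zeta(0)$ *unused*. At each step, let $\mathbf C_i$ select $n_y$ unused coordinates, which become used. Then let $\mathbf B_i$ add small nonzero multiples of different components of $v(i)$ to $\min(n_u,n_y)$ of those coordinates, which become unused again. Before step $i$, the number of unused coordinates is
$$2n_x-i\big(n_y-\min(n_u,n_y)\big).$$
By hypothesis, this is at least $n_y$ for $i<N$. Each selected coordinate contains a free variable that occurs in no other selection up to that time. Hence $D\Psi$ is surjective.

Restrict $\Psi$ to a small $Nn_y$-dimensional disk on which it is a diffeomorphism. By invariance of the Brouwer degree, a zero in this disk persists under all uniformly small perturbations of $(F_0,h)$. If the disk is small enough, the inequality $y(N)\ne y'(N)$ persists as well. Lemma 1 provides a small polynomial perturbation $F$ of $F_0$ that is $(n_x,N)$-regular. This $F$ and a small neighborhood of $h$ have the required properties. ∎

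## Appendix E. Proof of Theorem 3

All statements are local at the origin. By (A1), both $R_0$ and $R_\ell$ are nonzero. The solutions of (12) on a finite interval therefore form an analytic manifold, whose tangent space consists of the solutions of the linearization. Small solutions extend in both directions, and any $\ell$ consecutive samples are free. By (A2), the map $w\mapsto(w(i),w(j))$ is a submersion for $i\ne j$.

*Step 1: every law is analytic.* We use three properties of the analytic wave front set, which consists of nonzero covectors [26, Secs. 8.4–8.5]:

- It is empty exactly for analytic functions.
- For a sum, it is contained in the union of the sets of the summands.
- For a pullback by an analytic submersion, it consists of covectors conormal to the fibers.

The wave front set of $\varphi_i(w(i))$ thus lies in the span of the components of $dw(i)$. By the law, it also lies in the union of the corresponding spans for $j\ne i$. By (A2), each of these meets the first span only at zero. The wave front set is therefore empty. Since $w\mapsto w(i)$ is a submersion, $\varphi_i$ is analytic.

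*Step 2: adapted coordinates.* Let $\varphi_M$ be the last nonzero term of a nonzero law. Choose $e$ with $R_0e=-1$, and define an analytic function $\zeta(w)$ by
$$\mathcal E(\zeta(w)e,0,\dots,0,w)=0.$$
Then $d\zeta(0)=R_\ell$. Complete $\zeta$ to coordinates $(v,\zeta)$ on $\mathbb R^{n_w}$.

By the law, $\varphi_M(w(M))$ is determined by the earlier samples. All points of a level set of $\zeta$ continue one and the same past. Hence $\varphi_M=\gamma\circ\zeta$ for a nonconstant analytic $\gamma$.

Solve (12) for the newest value of $\zeta$, as a function of the $\ell$ preceding samples and the newest value of $v$. Its composition with $\gamma$ does not depend on that value of $v$. Since $\gamma$ has discrete level sets, the function itself does not depend on it either. So (12) takes the form
$$\zeta(k)=G(w(k-\ell),\dots,w(k-1)).$$
The function $G$ depends on some past value of $v$. Otherwise, $R(\lambda)$ would be $R_\ell$ times a scalar polynomial of degree $\ell$, contradicting (A1). Let $r\ge1$ be the smallest lag at which $G$ depends on $v$, and let $v_a$ be a component on which it depends at that lag.

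*Step 3: the last term has a nonzero derivative.* On a sufficiently long interval ending at $M$, use the first $\ell$ samples and all later values of $v$ as coordinates. By minimality of $r$, the values $\zeta(j)$ with $j<M$ do not depend on $v_a(M-r)$. Differentiating the law with respect to this coordinate gives

$$\gamma'(\zeta(M))\,\frac{\partial G}{\partial v_a(M-r)}=-\frac{\partial\varphi_{M-r}}{\partial v_a}\big(w(M-r)\big),\tag{14}$$

where $G$ is evaluated at $w_{[M-\ell,M-1]}$.

Suppose that $\gamma'(0)=0$. Then the right-hand side vanishes whenever $\zeta(M)=0$. By (A2), $\zeta(M)$ and $w(M-r)$ vary independently, so the right-hand side vanishes identically. But the left-hand side is a product of two nonzero analytic germs, a contradiction. Thus $d\varphi_M(0)=\gamma'(0)R_\ell\ne0$.

*Step 4: uniqueness.* The linear part of a law annihilates the solutions of the linearization. Therefore
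$$\sum_id\varphi_i(0)\lambda^i=\Lambda(\lambda)R(\lambda)$$
for a unique Laurent polynomial $\Lambda$. The map $\varphi\mapsto\Lambda$ is linear and turns shifts into multiplication by powers of $\lambda$. It is injective by Step 3. Its image is an ideal of the principal ideal domain $\mathbb R[\lambda,\lambda^{-1}]$.

If this ideal is zero, every law is zero. Otherwise, the preimage of a generator, suitably scaled, is the required law $\varphi^*$. ∎
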